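# Ring inequalities for the Rural Postman Problem: facets, and a complete description under a K₄ condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Corberán, Plana, Sanchis and Segura formulated the Rural Postman Problem with two binary variables per non-required edge. They showed that connectivity, parity, p-connectivity and K-C inequalities induce facets of the resulting polytope. We show that these four families are special cases of a single family, the ring inequalities. A ring inequality induces a facet, after sequential lifting where needed, when the non-required graph and the vertex sets of the inequality are 3-edge connected and these sets are joined by enough edges.

We also prove a converse. Suppose that every vertex other than the depot is incident with a required edge, and that every subdivision of K₄ has its four branch vertices in one component of the required subgraph. Then the trivial inequalities and the ring inequalities, with explicit coefficients, describe the polytope completely. The K₄ condition holds for every series-parallel graph, and also for graphs of arbitrarily large treewidth.

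**Keywords:** Rural Postman Problem, facet, complete description, series-parallel graph.

## 1 Introduction

The Rural Postman Problem (RPP), introduced by Orloff [16], asks for a cheapest closed walk containing a given set of required edges. Its classical polyhedron has one integer variable per edge. Known facets include the K-C inequalities [8], the honeycomb inequalities [9] and the path-bridge inequalities [13]. Reinelt and Theis [18, 19] studied a version with bounded variables.

This paper concerns the polytope 1-RPP(G) of Corberán, Plana, Sanchis and Segura [6], in which the first and second traversals of a non-required edge have separate binary variables. These variables come from [5], and related formulations appear in [4, 7]. The main result of [6] is that connectivity, parity, p-connectivity and K-C inequalities induce facets under 3-edge connectivity assumptions. We strengthen it in two ways.

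First, we define a much larger family, the *ring inequalities*, and prove that they induce facets under assumptions of the same kind (Theorem 2). Variables outside the basic configuration are lifted sequentially. The facet theorems of [6] for the four families are special cases.

Second, we show that for a wide class of instances no other nontrivial inequality is needed (Theorem 3). We assume that every vertex other than the depot meets a required edge, and that every subdivision of K₄ has its branch vertices in one component of the required subgraph. This description needs no lifting.

Complete descriptions are known for the Chinese Postman Problem [11] and, on series-parallel graphs, for polytopes of simple cycles [1, 3]. We know of no published description of 1-RPP(G) for such a class.

Several ingredients have earlier sources. Tree distances appear as coefficients in [9], and our bridges follow [13]. Gluing inequalities at different scales is in the spirit of Naddef and Rinaldi [15]. Dynamic programming for closed walks on series-parallel graphs appears in [10], and the polyhedral use of dynamic programming in [14]. The main new step is a counting argument (Lemma 5) that determines the form of every facet.

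Section 2 recalls the polytope. Section 3 introduces the ring inequalities, and Section 4 proves that they induce facets. Section 5 gives the complete description, and Section 6 concludes.

## 2 The 1-RPP polyhedron

Let $G=(V,E_R\cup E_{NR})$ be a connected loopless graph in which every required edge has its own parallel non-required edge. The set $V_R$ consists of the depot and the ends of the required edges. The components of $(V_R,E_R)$ are the *R-components*.

For $e\in E_{NR}$, the binary variables $x_e\ge y_e$ record the first and second traversals. The variables of required edges equal 1 and are omitted. We use the coordinates $z_e=x_e-y_e$ and $y_e$. The edge $e$ is *unused*, *single* or *doubled* when $(z_e,y_e)$ is $(0,0)$, $(1,0)$ or $(0,1)$, respectively.

Such a vector is a *1-RPP tour* if the required edges, together with $z_e+2y_e$ copies of each $e\in E_{NR}$, form a closed walk through the depot. The convex hull of the tours is 1-RPP(G). The *trivial inequalities* are

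$$z_e\ge0,\qquad y_e\ge0,\qquad z_e+y_e\le1. \tag{1}$$

For any loopless graph $H$ with required and non-required edges, a *spanning tour* is such a vector whose multigraph is even and connects all vertices. Let $Q(H)$ be the convex hull of the spanning tours. If $V=V_R$, then 1-RPP(G) $=Q(G)$.

A single vertex counts as 3-edge connected, and loops created by shrinking are deleted. Recall that a connected graph has a $T$-join for every vertex set $T$ of even size. The next lemma uses the three-cycle argument of [6].

**Lemma 1.** *Partition $V$ into blocks $S$ such that each $(S,E_{NR}(S))$ is 3-edge connected, and let $H$ be obtained by shrinking the blocks. Let $A$ consist of at most one non-required edge inside each block. Given a nonempty set $\mathcal T$ of spanning tours of $H$, let $\mathcal T^*$ be the set of spanning tours of $G$ that restrict to a member of $\mathcal T$ and have $x_e=1$ on $A$.*

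*Then every linear form constant on $\mathcal T^*$ is the sum of a form on $H$ that is constant on $\mathcal T$ and a combination of the $x_e$, $e\in A$.*

**Proof:** Every member of $\mathcal T$ extends to $\mathcal T^*$. In each block, traverse once a $T$-join $J$ of non-required edges that corrects the parities, and double the other non-required edges of the block.

Let $\alpha z+\beta y$ be constant on $\mathcal T^*$. After subtracting multiples of the $x_e$, assume that $\beta_e=0$ on $A$. If $e\notin A$ lies inside a block, choose $J$ avoiding $e$. Then $e$ may be either unused or doubled, so $\beta_e=0$.

Now fix $J$, and put $\varepsilon_f=-1$ on $J$ and $\varepsilon_f=1$ elsewhere. Replacing $J$ by $J\triangle C$ gives $\sum_{f\in C}\varepsilon_f\alpha_f=0$ for every even subgraph $C$ of non-required edges in the block. For such an edge $e$, take edge-disjoint paths $P_1,P_2$ of this kind that join its ends and avoid $e$. The equations for $P_1+e$, $P_2+e$ and $P_1\cup P_2$ give $\alpha_e=0$. ∎

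Taking one block and $A=\emptyset$ recovers the dimension theorem of [6]: if $(V,E_{NR})$ is 3-edge connected, then $Q(G)$ and 1-RPP(G) are full-dimensional.

## 3 Ring inequalities

A *ring graph* $\Gamma$ is built from one edge by repeating the following step: choose an edge and join its ends by a path of length at least two with new inner vertices. The edge set of the cycle created in a step is a *ring*. Let $n_q$ be the number of rings containing the edge $q$. By induction, the incidence graph between edges and rings is a tree, which we call $\mathcal D$.

A *configuration* in $G$ consists of the following data.

- A partition of $V$ into *blocks*, which are the vertices of a ring graph $\Gamma$. For an edge $q$ of $\Gamma$, the *bundle* $B_q$ is the set of non-required edges between its two blocks, and $r_q$ is the number of required edges between them. Bundles may be empty. Edges between blocks that are nonadjacent in $\Gamma$ are *chords*, and must be non-required.
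- A *base* $b(s)\in s$ for each ring $s$, and one of three labels for each edge of $\Gamma$. A *link* is the base of no ring. A *shortcut* is the base of exactly one ring. A *bridge* is the base of every ring containing it. Only bridges may have $r_q>0$.
- For each bridge $q$, a set $F_q\subseteq B_q$ with $|F_q|+n_q+r_q$ odd.

Define *spans* by

$$d_q=1\ \text{ for a link},\qquad d_s=\sum_{q\in s\setminus\{b(s)\}}d_q,\qquad d_{b(s)}=d_s\ \text{ if } b(s)\text{ is a shortcut}.$$

The recursion terminates because it moves through $\mathcal D$ without backtracking. We require $d_s\ge3$ whenever $b(s)$ is a bridge.

The *weights* $\lambda_q,\pi_q,\mu_s$ are given by

$$\lambda_q=\mu_s\ \ (s\ni q),\qquad \pi_q=(d_q-1)\lambda_q\qquad\text{if } q \text{ is not a bridge}, \tag{2}$$

$$\lambda_q=0,\qquad \pi_q=(d_s-2)\mu_s\ \ (s\ni q)\qquad\text{if } q \text{ is a bridge}. \tag{3}$$

These equations prescribe one positive ratio along each edge of the tree $\mathcal D$, so their solution is unique up to scale. We choose the scale so that $\lambda$ is positive on non-bridges and $\pi$ is positive on bridges. The *ring inequality* is

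$$\sum_{q\text{ not a bridge}}\lambda_q\big(d_q\,z(B_q)+2y(B_q)\big)+\sum_{q\text{ bridge}}\pi_q\big(z(B_q\setminus F_q)-z(F_q)+|F_q|+n_q-1\big)\ \ge\ 2\sum_q\lambda_q-2\sum_s\mu_s. \tag{4}$$

Familiar inequalities arise as follows, up to the lifting described in Section 4.

| Configuration | Inequality |
|---|---|
| One link | connectivity |
| One bridge | parity |
| A star of links, with a spanning tree of shortcuts on its leaves | p-connectivity |
| One ring with $K$ links and a bridge | K-C |
| Several rings of links sharing one bridge | a binary form of path-bridge |

Another small example is a ring with three links and a shortcut, which gives

$$(x+y)(B_1\cup B_2\cup B_3)+3x(B_4)-y(B_4)\ge6.$$

Let $H$ be obtained from $G$ by deleting the chords and shrinking the blocks. We describe its spanning tours by local conditions. This description uses only $\Gamma$, the bundles and the numbers $r_q$.

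For each incidence $q\in s$, introduce a *slot* $(s,q)$. Like an edge, a slot has variables $(z,y)$ and is unused, single or doubled. Let $I_q$ consist of $B_q$ and the slots at $q$. An assignment on $I_q$ is a *feasible state of $q$* if

$$r_q+z(I_q)\ \text{is even},\qquad r_q+z(I_q)+y(I_q)\ge1. \tag{5}$$

A ring $s$ has $|s|+1$ *states*. In state *odd*, all its slots are single. In state $q\in s$, the slot $(s,q)$ is doubled and its other slots are unused.

**Lemma 2.** *An assignment on the non-required edges of $H$ is a spanning tour if and only if ring states can be chosen so that (5) holds for every $q$.*

We call such a choice an *encoding* of the tour.

**Proof:** We use induction on the number of rings. The statement is clear when there is none.

Let $s$ be the last ring, formed by adding the path $q_1,\dots,q_k$ to the edge $q_0$. Put $m_i=r_{q_i}+z(B_{q_i})+2y(B_{q_i})$. Form $H'$ by deleting the inner vertices of the path and treating $(s,q_0)$ as a new edge of $B_{q_0}$.

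In a spanning tour of $H$, all $m_i$ have the same parity and at most one is zero. Choose state odd if they are odd, state $q_0$ if they are even and positive, and state $q_j$ if $m_j=0$. Then (5) holds at $q_1,\dots,q_k$, and we obtain a spanning tour of $H'$.

Conversely, suppose that we have a spanning tour of $H'$ and that (5) holds at $q_1,\dots,q_k$. In state odd, all $m_i$ are odd. In state $q_0$, all are even and positive. In state $q_j$, all are even and only $m_j$ can vanish. In each case, replacing the slot by the path preserves parity and connectivity and connects the inner vertices. ∎

For sets $\Phi_q\subseteq I_q$, define

$$\kappa_q=z(I_q)+2y(I_q)-2,\qquad \rho_q=z(I_q\setminus\Phi_q)+|\Phi_q|-z(\Phi_q)-1.$$

On feasible states, $\kappa_q\ge0$ if $r_q=0$, and $\rho_q\ge0$ if $|\Phi_q|+r_q$ is odd. For arbitrary real vectors $\lambda,\pi$, write

$$\sum_q(\lambda_q\kappa_q+\pi_q\rho_q)=\varphi_{\lambda,\pi}+\sum_s h_s+\text{constant}, \tag{6}$$

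where $\varphi_{\lambda,\pi}$ is linear in the edge variables and $h_s$ is linear in the slots of $s$. The values of $h_s$ on the ring states are

$$h_s(q)=2\lambda_q,\qquad h_s(\text{odd})=\sum_{q\in s}(\lambda_q+\sigma_{sq}\pi_q), \tag{7}$$

with $\sigma_{sq}=-1$ if $(s,q)\in\Phi_q$ and $\sigma_{sq}=1$ otherwise.

In a configuration we choose the sets as follows. For a bridge, $\Phi_q$ consists of $F_q$ and all slots at $q$. For a shortcut $q=b(s)$, we take $\Phi_q=\{(s,q)\}$. For a link the choice is irrelevant. The *admissible* states of a ring are odd and its non-bridge edges.

**Note 1.** Let $\lambda,\pi$ be real vectors with $\lambda=0$ on bridges and $\pi=0$ on links. Then (2) and (3) hold if and only if, for every $s$, $h_s$ equals $2\mu_s$ on all admissible states.

Indeed, the edge states say that $\lambda_q=\mu_s$ for the non-bridges $q\in s$. The odd state says that

$$\sum_{q\in s\setminus\{b(s)\}}(\lambda_q+\pi_q)+\lambda_{b(s)}-\pi_{b(s)}=2\mu_s.$$

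By induction on the span, the sum is $d_s\mu_s$, and the equation becomes the formula for $\pi_{b(s)}$. This argument does not use the condition $d_s\ge3$.

**Theorem 1.** *Inequality (4) holds for every spanning tour of $H$, and hence for every 1-RPP tour that visits all blocks and uses no chord.*

**Proof:** Let $\Lambda$ be the left side of (4) minus the right side. Expanding (6) gives

$$\Lambda=\sum_q(\lambda_q\kappa_q+\pi_q\rho_q)+\sum_s(2\mu_s-h_s). \tag{8}$$

By Note 1, $h_s=2\mu_s$ on admissible states, and $h_s=0$ on the remaining state if there is one. Thus every term of (8) is nonnegative on an encoding. ∎

## 4 Facets induced by ring inequalities

In this section we assume that

$$B_q\neq\emptyset\ \text{ for all } q,\qquad |B_q|+n_q+r_q\ge3\ \text{ for all links and bridges}. \tag{9}$$

Since $|B_q|\ge r_q$, this implies $|I_q|\ge2$ for all $q$.

**Note 2.** We first describe tours that satisfy (4) with equality. Call the following feasible states of $q$ *admissible*.

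(a) For a link: one element of $I_q$ is doubled or two are single, and the rest are unused.

(b) For a shortcut with $\Phi_q=\{i_0\}$: one element is doubled, or $i_0$ and one other element are single, and the rest are unused.

(c) For a bridge: the set of single elements is $\Phi_q\triangle\{i\}$ for some $i\in I_q$, and no slot is doubled.

An *admissible system* is a choice of admissible states at all nodes of $\mathcal D$ that agree on the slots. By Lemma 2 and (8), it encodes a spanning tour with $\Lambda=0$.

The admissible states of $s$ and those of $q$ give the slot $(s,q)$ the same set of values. This set is {unused, single} if $q$ is a bridge, and consists of all three values otherwise. To see this, note that every ring has at least two non-bridges, and that in (c) feasibility can be ensured by doubling the edges of $B_q$ that are not single. Since $\mathcal D$ is a tree, every admissible state therefore extends to an admissible system.

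**Lemma 3.** *Under (9), every linear form $\psi$ that is constant on the spanning tours of $H$ with $\Lambda=0$ is a multiple of $\varphi_{\lambda,\pi}$.*

**Proof:** Let $\gamma$ be the constant value, and let $\psi_q$ be the part of $\psi$ on $B_q$. Deleting the edge $(s,q)$ splits $\mathcal D$ in two. Let $g_{sq}$ be the sum of the $\psi_{q'}$ on the side containing $s$.

Two admissible systems that agree on $(s,q)$ can be spliced there. Hence, on admissible systems, $g_{sq}$ depends only on the value of that slot. Write it as an affine function of the slot variables, with no $y$ term if $q$ is a bridge. By Note 2,

$$f_q=\psi_q+\sum_{s\ni q}g_{sq}-\gamma$$

vanishes on all admissible states of $q$. Write $f_q=\sum_{i\in I_q}(\alpha_iz_i+\beta_iy_i)-\delta$.

*Links.* We have $\beta_i=\delta=\alpha_i+\alpha_j$ for all $i\ne j$. Since $|I_q|\ge3$, it follows that $f_q=(\delta/2)\kappa_q$.

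*Shortcuts.* We have $\beta_i=\delta$ for all $i$, and $\alpha_{i_0}+\alpha_i=\delta$ for $i\ne i_0$. Thus $f_q=(\delta/2)\kappa_q+(\delta/2-\alpha_{i_0})\rho_q$.

*Bridges.* Given $e\in B_q$, choose $i$ with $e\notin\Phi_q\triangle\{i\}$. Make this set single, and double the remaining edges of $B_q\setminus\{e\}$. The state is feasible even with $e$ unused. This is clear if $r_q>0$ or $|B_q|\ge2$; otherwise $n_q\ge2$, and some slot is single. Comparing with the state in which $e$ is doubled gives $\beta_e=0$. So $f_q$ depends only on $z$. The incidence vectors of the sets $\Phi_q\triangle\{i\}$ affinely span the hyperplane $\rho_q=0$, so $f_q$ is a multiple of $\rho_q$.

We have shown that $f_q=\lambda'_q\kappa_q+\pi'_q\rho_q$, with $\lambda'=0$ on bridges and $\pi'=0$ on links. In particular, $\psi=\varphi_{\lambda',\pi'}$.

For a ring $s$, the sum $\sum_{q\in s}g_{sq}$ counts each $\psi_{q'}$ exactly $|s|-1$ times, so it is constant on the admissible states of $s$. Its linear part is the function $h_s$ associated with $(\lambda',\pi')$. By Note 1, $(\lambda',\pi')$ solves (2) and (3), and so is a multiple of $(\lambda,\pi)$. ∎

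Call a block *optional* if it does not meet $V_R$. As in [6], suppose that each optional block $S$ contains a selected edge $e_S$. List in any order, as $t_1,\dots,t_m$, the variables $z_e,y_e$ of the chords and the functions $1-x_{e_S}$. Sequential lifting [17] gives the *lifted ring inequality*

$$\Lambda+\sum_{j=1}^m a_jt_j\ge0,\qquad a_j=-\min\Big(\Lambda+\sum_{i<j}a_it_i\Big), \tag{10}$$

where the minimum is over the 1-RPP tours with $t_j=1$ and $t_{j+1}=\dots=t_m=0$. Without chords and optional blocks, (10) is just (4).

**Theorem 2.** *Suppose that $(V,E_{NR})$ and the graphs $(S,E_{NR}(S))$ of all blocks are 3-edge connected, that each optional block has a selected edge, and that (9) holds. Then (10) is facet-inducing for 1-RPP(G).*

**Proof:** The non-required edges other than chords connect $V$, even after one selected edge is deleted. A $T$-join in this graph, with its other edges doubled, yields a tour with any prescribed $t_j$ equal to 1 and all others equal to 0. So the $a_j$ are well defined.

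A tour with all $t_j=0$ visits every block and uses no chord. Validity follows from Theorem 1 by induction on $j$.

Let $f$ be an affine function vanishing on the face induced by (10). Apply Lemma 1 to $G$ without its chords, with $A$ the set of selected edges, and then apply Lemma 3. This shows that $f$ is a linear combination of $\Lambda$ and the $t_j$. After subtracting a multiple of the left side of (10), we have $f=\sum_j b_jt_j$.

A minimizer defining $a_j$ lies on the face and has $t_j=1$ and all later $t_i=0$. Hence $b_1,\dots,b_m$ vanish in turn. The polytope is full-dimensional, so the face is a facet. ∎

**Note 3.** Theorem 2 recovers Theorems 6, 7, 10 and 11 of [6]. Their hypotheses imply (9) for the configurations in the table. Their inequalities are valid and have the form $\Lambda+\sum a_jt_j\ge0$. They therefore coincide with (10) as soon as each $t_j$ has a tight tour with $t_j=1$ and all other $t_i=0$.

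To obtain this tour, traverse $F$ once in the K-C case. According to the type of $t_j$, double the chord, or traverse once the cycle it forms with the links, or avoid the optional block. Then connect the remaining blocks with as few doubled non-bridge edges of $\Gamma$ as possible.

Parity inequalities are valid for all tours, so the same proof without lifting gives Theorem 8 of [6].

**Note 4.** Given any labelled ring graph, let each block consist of two vertices joined by one required and three non-required edges. Let each bundle consist of three parallel edges, attached at a fixed vertex of each block, and choose the $F_q$ with the right parity. This instance is series-parallel, has $V=V_R$, and satisfies Theorem 2.

For example, take a ring with three links and a bridge, and a ring with four links and a bridge, sharing one link. By (3), the two bridges have weights $\mu$ and $2\mu$. Glue $k$ copies in a row along their bridges. The result is a facet on $10k+4$ vertices with two coefficients in ratio $2^k$. In the four families of [6], the ratios of nonzero coefficients are $O(|V|)$.

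## 5 A complete description

We consider the following condition.

**(K)** *The four branch vertices of every subdivision of $K_4$ in $G$ lie in one R-component.*

Series-parallel graphs contain no such subdivision, so they satisfy (K) for every choice of required edges. So does every graph with a spanning R-component.

We first need a description of linear functions on a single set $I_q$. It extends that of the parity polytope [12]. We omit the subscript $q$.

**Lemma 4.** *Let $|I|\ge2$, and let $\psi$ be affine, with minimum $\psi_0$ over the feasible states. There are $\lambda,\pi\ge0$, with $\lambda=0$ if $r>0$, and a set $\Phi$ with $|\Phi|+r$ odd, such that*

$$\psi-\psi_0=\lambda\kappa+\pi\rho+\tau,$$

*where $\tau$ is a nonnegative combination of the functions $z_i$, $y_i$ and $1-z_i-y_i$.*

**Proof:** Let $\beta_i$ be the coefficient of $y_i$. If $\beta_i<0$, subtract $|\beta_i|(1-z_i-y_i)$. This makes $\beta_i=0$ and preserves the minimum, since doubling an unused element preserves feasibility.

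Now put $b=\min_i\beta_i$ if $r=0$, and $b=0$ otherwise. Subtracting $\sum(\beta_i-b)y_i$ also preserves the minimum, because a doubled element is needed only when $r=0$ and $z=0$, and then any one suffices. We may thus assume that $\psi=\alpha z+b\,y(I)$ with $b\ge0$.

Let $m(\alpha)$ be the minimum of $\alpha z$ over binary $z$ with $r+z(I)$ even. We claim that $\alpha z-m(\alpha)$ has the form $\pi\rho+\tau$. Let $N=\{i:\alpha_i<0\}$. Put $u_i=1-z_i$ on $N$ and $u_i=z_i$ elsewhere, so that

$$\alpha z-\alpha(N)=\sum_i|\alpha_i|u_i.$$

If $|N|+r$ is even, then $m(\alpha)=\alpha(N)$ and we take $\pi=0$. Otherwise take $\Phi=N$ and $\pi=\min_i|\alpha_i|$. Then $m(\alpha)=\alpha(N)+\pi$ and $\rho=\sum u_i-1$, which proves the claim.

If $\psi_0=m(\alpha)$, the lemma follows with $\lambda=0$. Otherwise $r=0$ and only $z=0$ attains $m(\alpha)$, so $\psi_0>m(\alpha)=0$. Put $\lambda=\psi_0/2$. Then $b\ge2\lambda$, and $\alpha_i+\alpha_j\ge2\lambda$ for $i\ne j$. Splitting an even set into pairs shows that $m(\alpha-\lambda\mathbf 1)=0$. Apply the claim to the middle term of

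$$\psi-\psi_0=\lambda\kappa+(\alpha-\lambda\mathbf 1)z+(b-2\lambda)y(I).\qquad∎$$

In the next two lemmas, a bundle of $H$ is the set of non-required edges between two adjacent vertices. A facet is *nontrivial* if it is not induced by an inequality (1).

**Lemma 5.** *Suppose that the simple graph $\Gamma$ underlying $H$ is a ring graph whose rings are triangles, and that every bundle has at least three edges. Let $\varphi\ge\varphi_0$ induce a nontrivial facet of $Q(H)$, with $\varphi$ not identically zero on any bundle. Then it is a ring inequality on $\Gamma$.*

**Proof:** By Lemma 1, $Q(H)$ is full-dimensional.

*Step 1: decomposition.* Give each node $q$ of $\mathcal D$ the part of $\varphi$ on $B_q$ as its cost, and give each ring cost zero. Root $\mathcal D$. For each slot, consider the minimum cost of the subtree below it as a function of the value of the slot. This is finite, because any slot values at $q$ can be completed to a feasible state using an edge of $B_q$. Being a function of three values, it is affine in the slot variables.

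Add this function to the cost of the upper node and subtract it from that of the lower node. The total cost is unchanged. Every non-root node now has minimum cost zero and, by Lemma 2, the root has minimum cost $\varphi_0$.

Apply Lemma 4 at every $q$. This writes $\varphi-\varphi_0$ as a sum of terms that are nonnegative on encodings. Trivial terms on edges of $H$ have coefficient zero, since the facet is nontrivial. Move the trivial terms on slots to their rings. We obtain an identity of affine functions

$$\varphi-\varphi_0=\sum_q(\lambda_q\kappa_q+\pi_q\rho_q)+\sum_s f_s, \tag{11}$$

where $f_s$ involves only the slots of $s$ and is nonnegative on its states.

Comparison with (6) shows that $\varphi=\varphi_{\lambda,\pi}$ and that $f_s+h_s$ is constant. Every term of (11) vanishes on an encoding of a tight tour. Hence $f_s=\max h_s-h_s$, and such an encoding uses only states that maximize $h_s$. We call these states *maximal*.

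By hypothesis, $(\lambda_q,\pi_q)\ne(0,0)$ for all $q$. Call $q$ *mixed* if both entries are positive. Then $|\Phi_q|=1$. Indeed, the facet is nontrivial, so some tight tour doubles an edge of $B_q$. For this tour $\kappa_q=0$ forces $z=0$ on $I_q$, and then $\rho_q=0$ gives $|\Phi_q|=1$. Say that a mixed edge $q$ *points to* $s$ if $\Phi_q=\{(s,q)\}$.

*Step 2: counting.* Let $R$ be the number of rings and $M$ the number of mixed edges. Since $\Gamma$ has $2R+1$ edges, the real vectors $(\lambda',\pi')$ supported within the support of $(\lambda,\pi)$ form a space of dimension $2R+1+M$.

Keep the sets $\Phi_q$ fixed. For each ring $s$, require the function (7) associated with $(\lambda',\pi')$ to be constant on the maximal states of $s$. Let $k_s$ be the rank of these equations.

By (6), every solution makes $\varphi_{\lambda',\pi'}$ constant on the facet, and hence a multiple of $\varphi$. The map $(\lambda',\pi')\mapsto\varphi_{\lambda',\pi'}$ is injective, because an edge of $B_q$ has coefficients $\lambda'_q\pm\pi'_q$ and $2\lambda'_q$. The solution space therefore has dimension at most one, so

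$$M\le\sum_s(k_s-2). \tag{12}$$

Put $\mu_s=\max_{q\in s}\lambda_q$. Call $s$ *full* if $\mu_s>0$ and all four of its states are maximal. A full ring has $k_s\le3$. If $\mu_s=0$, then $k_s\le1$, because $\lambda'$ vanishes on $s$. Every other ring has $k_s\le2$.

In a full ring, all three $\lambda_q$ equal $\mu_s$, while $h_s(\text{odd})=2\mu_s<3\mu_s$. By (7), some mixed edge points to $s$. No edge points to two rings, so

$$M\ \ge\ \#\{\text{full rings}\}\ \ge\ \sum_s(k_s-2).$$

By (12), equality holds throughout. Thus every mixed edge points to a full ring, exactly one edge points to each full ring, and every other ring has $k_s=2$.

*Step 3: the configuration.* Let $s$ be a ring that is not full. Since $k_s=2$, we have $\mu_s>0$ and exactly three maximal states, of value $2\mu_s$. The odd state is maximal. Otherwise all three $\lambda_q$ would equal $\mu_s$, and $h_s(\text{odd})<2\mu_s$ would give a mixed edge pointing to $s$.

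So exactly one edge $q\in s$ has $\lambda_q<\mu_s$. The other two edges do not point to $s$, so each contributes at least $\mu_s$ to $h_s(\text{odd})=2\mu_s$. It follows that $\lambda_q+\sigma_{sq}\pi_q\le0$. Hence $\pi_q>0$ and $(s,q)\in\Phi_q$. No mixed edge points to $s$, so $\lambda_q=0$. Take this edge as the base of $s$. For a full ring, take as base the edge pointing to it.

Label $q$ a link if $\pi_q=0$, a shortcut if it is mixed, and a bridge if $\lambda_q=0$. A link is the base of no ring, and a shortcut is the base of exactly one. A ring containing a bridge $q$ is not full, so its base is $q$ and its slot lies in $\Phi_q$. By Lemma 4, only bridges have $r_q>0$, and $F_q=\Phi_q\cap B_q$ has the required parity.

The maximal states are exactly the admissible ones, so Note 1 gives (2) and (3). Since $\pi_q>0$ on bridges, their rings have $d_s\ge3$. Finally, (11) coincides with (8). ∎

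The next lemma uses the following theorem of Edmonds and Johnson [11]; see also [2]. In any graph, the convex hull of the incidence vectors $\zeta$ of the even subgraphs is given by

$$0\le\zeta\le1,\qquad \zeta(F)-\zeta(\delta(S)\setminus F)\le|F|-1\quad(F\subseteq\delta(S),\ |F|\text{ odd}). \tag{13}$$

Call a connected graph $H$ *saturated* if it has a tree decomposition with these properties:

- adjacent bags share at most two vertices;
- any two vertices of a bag are joined by at least three non-required edges;
- every bag with at least four vertices lies in one component of the required subgraph.

By Lemma 1, $Q(H)$ is then full-dimensional.

**Lemma 6.** *If $H$ is saturated, every nontrivial facet $\varphi\ge\varphi_0$ of $Q(H)$ is induced by a ring inequality without chords.*

**Proof:** We use induction on the number of vertices.

Suppose that $\varphi$ vanishes on a bundle $uv$. Shrinking $\{u,v\}$ gives a saturated graph $H'$: identify $u$ and $v$ in the bags, one of which contains both. The spanning tours of $H'$ are exactly the restrictions of those of $H$, since one single or doubled edge $uv$ restores parity and connectivity. A form constant on the tight tours of $H'$ is thus constant on those of $H$. So the inequality induces a nontrivial facet of $Q(H')$. Apply induction, and expand the block containing the shrunk vertex.

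Assume from now on that $\varphi$ vanishes on no bundle. Then $H$ has no cut vertex, for otherwise $Q(H)$ is a product and each facet involves only one factor.

We claim that no bag $X$ has four or more vertices. Suppose that one does. Each component of $H-X$ has at most two neighbours in $X$; assign it to a pair $uv$ of $X$ containing them. Let $N_{uv}$ consist of the edges joining $u$ to $v$ and the edges meeting components assigned to $uv$. Let $\varphi_{uv}$ be the part of $\varphi$ on $N_{uv}$.

A *piece* is an assignment on $N_{uv}$ in which, counting required edges, all its vertices outside $X$ are even and connected to $X$. Let $\zeta_{uv}\in\{0,1\}$ be the common parity of $u$ and $v$ in the piece. Both parities occur. The required edges connect $X$, so pieces form a spanning tour exactly when $\zeta$ is an even subgraph of the complete graph on $X$.

Let $c_{uv}$ be the minimum of $\varphi_{uv}$ over odd pieces minus its minimum over even pieces. In a tight tour each piece is cheapest for its parity. On tight tours, therefore,

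$$\varphi_{uv}=c_{uv}\zeta_{uv}+\text{constant},$$

and $\zeta$ minimizes $c\zeta$ over the even subgraphs.

We now find a vector $\omega$, with both zero and nonzero entries, such that $\sum\omega_{uv}\varphi_{uv}$ is constant on the facet. If some $c_{uv}=0$, take the corresponding unit vector. Otherwise, by linear programming duality, some inequality of (13) is tight at all minimizers of $c\zeta$. Its coefficient vector $a$ is nonzero and supported on one edge or one cut, so it has a zero entry. Take $\omega_{uv}=a_{uv}/c_{uv}$.

Since we have a facet, $\sum\omega_{uv}\varphi_{uv}=\theta\varphi$ for some $\theta$. Some $\omega_{uv}$ differs from $\theta$, and then $\varphi_{uv}=0$. This contradiction proves the claim.

The simple graph underlying $H$ is now chordal, with no $K_4$ and no cut vertex. Unless it is a single edge, a simplicial vertex has exactly two neighbours, and deleting it preserves these properties. So it is a ring graph whose rings are triangles, and Lemma 5 applies. ∎

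**Note 5.** Let $U$ be a set of five parallel non-required edges, and let $k\in\{1,2\}$. Suppose that, for a ring inequality without chords, every $k$-subset of $U$ is the set of single edges in $U$ of some tight spanning tour. Then no $F_q$ meets $U$.

Indeed, tightness gives $\rho_q=0$, so the set of single edges of $B_q$ differs from $F_q$ in at most one edge. If $1\le|F_q\cap U|\le3$, a $k$-subset disjoint from $F_q$ gives at least two differences. If $|F_q\cap U|\ge4$, every $k$-subset does.

**Theorem 3.** *If $V=V_R$ and (K) holds, then 1-RPP(G) is the set of solutions of the trivial inequalities (1) and the ring inequalities (4) of the configurations without chords.*

No edge connectivity assumption is made here.

**Proof:** Validity follows from Theorem 1.

We use Tutte's decomposition [20] in the following form. A connected graph has a tree decomposition in which adjacent bags share at most two vertices, and each bag with at least four vertices is the set of branch vertices of a subdivision, contained in the graph, of a simple 3-connected graph. This form is obtained by decomposing each maximal 2-connected subgraph and triangulating the cycles of the decomposition.

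In a simple 3-connected graph, the ends of any edge $uv$ are branch vertices of a subdivision of $K_4$. Take two further internally disjoint $u$–$v$ paths, and a shortest path between their interiors that avoids $u$ and $v$. By (K), every bag with at least four vertices therefore lies in one R-component.

Add a group of five new non-required edges between any two vertices of a common bag. The resulting graph $G^+$ is saturated.

Let $\varphi$ be any linear form, with minimum $\varphi_0$ over $Q(G)$. Extend it to $G^+$ by adding $c_U(z(U)+2y(U))$ for each new group $U$. For large $c_U$ the minimum is still $\varphi_0$. Lower the $c_U$ one at a time, each to the least nonnegative value that preserves this minimum.

After $c_U$ is lowered, some optimal tour uses $U$. This follows from minimality if $c_U>0$, and by adding two traversals if $c_U=0$. The tour stays optimal in later steps. Since $c_U\ge0$, we can reduce its number of traversals of $U$ to one or two, and we can place them on any distinct edges of $U$.

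By Lemma 6 and linear programming duality, the extended inequality is a nonnegative combination of trivial and ring inequalities of $G^+$, each tight at every optimal tour. By Note 5, their sets $F_q$ contain no new edge. Setting the new variables to zero therefore turns these ring inequalities into ring inequalities of $G$ without chords. Hence the stated system implies $\varphi\ge\varphi_0$. ∎

The result carries over to the classical polyhedron RPP(G) of [8]. This is the convex hull of the vectors $w\in\mathbb Z_+^{E_{NR}}$ for which the required edges, with $w_e$ copies of each non-required edge $e$, form a closed walk through the depot.

**Theorem 4.** *If $V=V_R$ and (K) holds, then RPP(G) is described by $w\ge0$ and the ring inequalities without chords that have all $F_q=\emptyset$, written with $z=w$ and $y=0$.*

**Proof:** Replace each non-required edge by $m$ parallel copies, which preserves (K). For large $m$, any given $w$ can be represented using only single edges. This proves validity.

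The polyhedron RPP(G) is full-dimensional, with the nonnegative orthant as recession cone. Let $cw\ge c_0$ induce a facet other than a nonnegativity facet. Then $c\ge0$, and each edge $e$ has a tight integer solution with $w\le2$ and $w_e\ge1$.

Take $m=5$, and replace $w_e$ by the sum of $z+2y$ over the copies of $e$. By Theorem 3, the resulting inequality is a nonnegative combination of inequalities (1) and (4), each tight at all optimal tours. No bound $z_f+y_f\le1$ occurs, since an optimal tour can avoid any given copy. By Note 5, all the sets $F_q$ are empty. Now substitute $y=0$ and $z=w_e/5$ on the copies of $e$. ∎

**Note 6.** Condition (K) cannot simply be removed from Theorem 3. Apply the construction of blocks and bundles in Note 4 to $K_4$. The p-connectivity inequality on the four blocks induces a facet and is nonzero on all six bundles. No ring inequality without chords has this property, since a ring graph contains no $K_4$.

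## 6 Conclusions

The connectivity, parity, p-connectivity and K-C facets of 1-RPP(G) belong to one family, whose members induce facets under the conditions of Theorem 2. When $V=V_R$ and (K) holds, the explicit members of this family and the trivial inequalities describe the whole polytope. They also describe the classical RPP polyhedron.

We have not obtained a complete description when $V\ne V_R$ or when (K) fails. Closed formulas for the lifting coefficients, and the separation of ring inequalities in arbitrary graphs, are also left open.

## References

[1] M. Baïou, A.R. Mahjoub. The Steiner traveling salesman polytope and related polyhedra. *SIAM J. Optim.* 13 (2002), 498–507.

[2] F. Barahona, M. Grötschel. On the cycle polytope of a binary matroid. *J. Combin. Theory Ser. B* 40 (1986), 40–62.

[3] S. Borne, P. Fouilhoux, R. Grappe, M. Lacroix, P. Pesneau. Circuit and bond polytopes on series-parallel graphs. *Discrete Optim.* 17 (2015), 55–68.

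[4] R.D. Carr, N. Simonetti. A new integer programming formulation of the graphical traveling salesman problem. arXiv:2006.04933, 2020.

[5] Á. Corberán, I. Plana, A.M. Rodríguez-Chía, J.M. Sanchis. A branch-and-cut algorithm for the maximum benefit Chinese postman problem. *Math. Program.* 141 (2013), 21–48.

[6] Á. Corberán, I. Plana, J.M. Sanchis, P. Segura. Polyhedral study of a new formulation for the Rural Postman Problem. Technical report, 2021.

[7] Á. Corberán, I. Plana, J.M. Sanchis, P. Segura. Theoretical and computational analysis of a new formulation for the Rural Postman Problem and the General Routing Problem. *Comput. Oper. Res.* 162 (2024), 106482.

[8] Á. Corberán, J.M. Sanchis. A polyhedral approach to the rural postman problem. *European J. Oper. Res.* 79 (1994), 95–114.

[9] Á. Corberán, J.M. Sanchis. The general routing problem polyhedron: facets from the RPP and GTSP polyhedra. *European J. Oper. Res.* 108 (1998), 538–550.

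[10] G. Cornuéjols, J. Fonlupt, D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Math. Program.* 33 (1985), 1–27.

[11] J. Edmonds, E.L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Program.* 5 (1973), 88–124.

[12] R.G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Math.* 11 (1975), 119–124.

[13] A.N. Letchford. New inequalities for the general routing problem. *European J. Oper. Res.* 96 (1997), 317–322.

[14] R.K. Martin, R.L. Rardin, B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38 (1990), 127–138.

[15] D. Naddef, G. Rinaldi. The symmetric traveling salesman polytope and its graphical relaxation: composition of valid inequalities. *Math. Program.* 51 (1991), 359–400.

[16] C.S. Orloff. A fundamental problem in vehicle routing. *Networks* 4 (1974), 35–64.

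[17] M.W. Padberg. A note on zero-one programming. *Oper. Res.* 23 (1975), 833–837.

[18] G. Reinelt, D.O. Theis. Transformation of facets of the general routing problem polytope. *SIAM J. Optim.* 16 (2005), 220–234.

[19] G. Reinelt, D.O. Theis. On the general routing polytope. *Discrete Appl. Math.* 156 (2008), 368–384.

[20] W.T. Tutte. *Connectivity in Graphs.* University of Toronto Press, 1966.
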